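# A Short Hardness Proof for Flow-Inducing Network Tolls

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min-toll-booth problem asks for tolls on as few arcs as possible that turn a given flow into a Nash flow. Harks, Schäfer and Sieg showed that it is NP-hard to approximate within a factor of 1.1377, even for one commodity whose flow uses a single arc. Their proof relies on the hardness of length-bounded cuts. We give a direct reduction from vertex cover that preserves the optimal value and is verified in two short paragraphs. It needs no protected arcs and no copies of arcs, and it gives the factor 1.36. We also reprove their NP-hardness result for series-parallel networks with arbitrary costs and weights. A small extension gives the factor 1.36 for inducing an *optimal* flow, with one commodity and affine latencies.

## 1 Introduction

Drivers who choose their own fastest routes need not produce the traffic pattern that a planner wants. Tolls can correct this, but every tolled road needs equipment, so the planner would like to toll few roads. Harks, Schäfer and Sieg [8] proved that this goal is hard to approximate, even on very restricted instances. In this paper, we give a simpler proof of their theorem.

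**Network Routing Games.** An instance consists of a directed network $G=(V,A)$, commodities $(s_i,t_i)$ with demands $r_i>0$, and non-negative, non-decreasing latency functions $\ell_a$. A feasible flow $f$ distributes each demand $r_i$ over the simple $s_i,t_i$-paths. It puts a load $f_a$ on arc $a$, and a path $P$ then has latency $\ell_P(f)=\sum_{a\in P}\ell_a(f_a)$. The flow is a *Nash flow* if each commodity uses only paths of minimum latency. It is *optimal* if it minimizes $\sum_a f_a\ell_a(f_a)$. For a vector $x$ indexed by arcs, we write $x(P)=\sum_{a\in P}x_a$ and $Z(x)=\{a: x_a>0\}$. We let $[h]=\{1,\dots,h\}$.

**Network Toll Problems.** Tolls $\tau\in\mathbb R^A_{\ge0}$ are *$f$-inducing* if $f$ is a Nash flow for the latencies $\ell_a+\tau_a$. They are *opt-inducing* if, in addition, $f$ is optimal. Given $f$ and arc-weights $w\geq 0$, the *min-toll-booth problem* asks for $f$-inducing tolls that minimize $w(Z(\tau))$. All players here value tolls equally. This is a special case of the model in [8], so our lower bounds apply to that model.

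**Our Results.**

1. We reduce vertex cover to the min-toll-booth problem with unit weights, one commodity and a flow on a single arc (Theorem 1). The two optimal values are equal. Together with a short reduction from Partition (Theorem 2), this proves the single-commodity hardness theorem of [8, Corollary 2], with 1.36 in place of 1.1377. The only outside facts used are the hardness of vertex cover and of Partition.

2. We extend Theorem 1 to opt-inducing tolls, for unit weights, one commodity and affine latencies (Theorem 3). This raises the factor 1.1377 of Basu, Lianeas and Nikolova [2] to 1.36.

Section 3 contains the complete proof of the first result and uses only the definitions from Section 2. For completeness, we also prove the other two ingredients of the hardness section of [8]. These are the equivalence with length-bounded cuts (Proposition 1) and the multi-commodity bound (Appendix A). We do not claim to simplify these two.

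**Related Work.** The min-toll-booth problem is due to Hearn and Ramana [10]. Harks et al. [8] identify its single-arc case with the length-bounded cut problem and then invoke Baier et al. [1]. The reduction in [1] replaces every vertex of a vertex cover instance by a gadget that contributes to the optimum even when the vertex is outside the cover. The factor 1.1377 must then be computed from the parameters of the Dinur–Safra instances [7]. That reduction also works for constant length bounds, a restriction that is not part of [8, Corollary 2] and that we do not address. Basu et al. [2] adapt the gadget method to opt-inducing tolls, with the same additive term.

The closest earlier work is that of Khachiyan et al. [12]. They proved the factor 1.36 for deleting the fewest arcs so as to raise the $s,t$-distance to a given value. In combination with [8], this already yields the factor in our first result, so our contribution there is the proof. As we recall their argument, the vertices of a graph are attached in order to one common $s,t$-path, so that every edge becomes a shortcut. The common path must not be deleted, and further transformations (splitting and cloning) lead from this protected vertex-deletion problem to unrestricted arc deletion.

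The idea of numbering the vertices to create shortcuts is theirs. We dispense with the common path and give vertex $i$ its own entry and exit arcs, of costs $i$ and $h-i$. Every undesignated arc then belongs to exactly one vertex, and a toll on it can be charged to that vertex. Nothing needs protection, and the further transformations disappear.

Miller et al. [14] prove APX-hardness of a closely related deletion problem from 3-terminal cut. They protect connections by many parallel paths and use a second reduction for directed graphs. Lee [13] excludes every constant factor for length-bounded cuts under the Unique Games Conjecture, using dictatorship tests.

## 2 Path-Raising Problem

We use the formulation of [8]. An instance of the *min-support path-raising problem* consists of a network with arc-costs $c\ge0$, arc-weights $w\ge0$, and designated paths for each commodity. *Offsets* $\alpha\in\mathbb R^A_{\ge0}$ are *feasible* if every designated path is a shortest path of its commodity under $c+\alpha$. The objective is to minimize $w(Z(\alpha))$.

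Every such instance is also a min-toll-booth instance: take the constant latencies $\ell_a\equiv c_a$ and send one unit of flow along each designated path.

In the *single-arc* problem there is one commodity $(s,t)$, and its only designated path is an arc $\bar a$ from $s$ to $t$. Feasibility then means that

$$c(P)+\alpha(P)\ \ge\ c_{\bar a}+\alpha_{\bar a}\qquad\text{for every $s,t$-path }P. \tag{1}$$

**Length-Bounded Cuts.** An *$L$-length bounded cut* is an arc set that meets every $s,t$-path of length at most $L$. The following is Theorem 1 of [8], with essentially the same argument. We do not use it later.

**Proposition 1.** *For rational data, the single-arc problem and the problem of finding an $L$-length bounded cut of minimum weight reduce to each other, with the same optimal value.*

*Proof.* Scale so that the costs and $L$ are integers. To pass between the problems, add or delete an arc $\bar a$ from $s$ to $t$ with $c_{\bar a}=L+1$. (An instance with $c_{\bar a}=0$ is solved by $\alpha=0$.) If $\alpha$ satisfies (1), then every path of cost at most $L$ carries a positive offset, so $Z(\alpha)\setminus\{\bar a\}$ is a cut. If $S$ is a cut, then offset $L+1$ on $S$ and $0$ elsewhere satisfies (1). □

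## 3 Min-Support Path-Raising Problem

**Hardness and Inapproximability.** A *vertex cover* of an undirected graph $H=([h],E)$ is a set of vertices that meets every edge.

**Theorem 1.** *Given $H$, one can construct in polynomial time an acyclic single-arc instance with unit weights such that:*

*(a) every vertex cover $C$ yields feasible offsets $\alpha$ with $|Z(\alpha)|=|C|$;*

*(b) all feasible offsets $\alpha$ yield, in polynomial time, a vertex cover $C$ with $|C|\le|Z(\alpha)|$.*

*Proof.* The network has nodes $s,u_1,v_1,\dots,u_h,v_h,t$, and all arcs point forward in this order. The arc $\bar a=st$ has cost $h$. Each vertex $i$ owns a set $A_i$ of arcs. It consists of the three arcs of the path

$$s\xrightarrow{\ \ i\ \ }u_i\xrightarrow{\ \ 0\ \ }v_i\xrightarrow{\ h-i\ }t,$$

with the costs shown, and an arc $v_iu_j$ of cost $0$ for each edge $ij\in E$ with $j>i$.

(a) Put offset $h$ on $u_iv_i$ for each $i\in C$, and $0$ elsewhere. The paths $s,u_i,v_i,t$ already have cost $h$. Any other path except $\bar a$ uses an arc $v_iu_j$ with $ij\in E$. It must enter $v_i$ by $u_iv_i$ and leave $u_j$ by $u_jv_j$, and one of these two arcs has offset $h$. Hence (1) holds.

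(b) Let $C=\{i: A_i\cap Z(\alpha)\neq\emptyset\}$. The sets $A_i$ are disjoint, so $|C|\le|Z(\alpha)|$. For an edge $ij\in E$ with $i<j$, the path

$$s\xrightarrow{\ \ i\ \ }u_i\xrightarrow{\ \ 0\ \ }v_i\xrightarrow{\ \ 0\ \ }u_j\xrightarrow{\ \ 0\ \ }v_j\xrightarrow{\ h-j\ }t$$

has cost $h-(j-i)<h$. By (1), one of its arcs has a positive offset. All its arcs lie in $A_i\cup A_j$, so $i\in C$ or $j\in C$. □

*Remark.* All arcs other than $\bar a$ can be given unit cost as well. Assign the costs $3i$ to $su_i$, $1$ to $u_iv_i$ and $v_iu_j$, $3(h-i)+1$ to $v_it$, and $3h+2$ to $\bar a$. Subdivide the arcs of $A_i$ into unit arcs, which remain in $A_i$. The paths $s,u_i,v_i,t$ now cost $3h+2$, and the path in (b) costs $3h+4-3(j-i)<3h+2$. The proof applies with offset $3h+2$.

**Series-Parallel Networks.** An instance of *Partition* consists of positive integers $b_1,\dots,b_h$ with even sum $2B$. It asks for a set $I\subseteq[h]$ with $\sum_{i\in I}b_i=B$. The next construction is not new: as we recall it, it is the one that Baier et al. [1] use for cuts. We verify it directly for offsets.

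**Theorem 2.** *Partition reduces in polynomial time to deciding whether a single-arc instance on a series-parallel network has feasible offsets with $w(Z(\alpha))\le B$.*

*Proof.* Take nodes $s=x_0,x_1,\dots,x_h=t$. Join $x_{i-1}$ to $x_i$ by a *free arc* of cost $0$ and weight $b_i$, and by a *bypass* of cost $b_i$ and weight $B+1$. Add $\bar a=st$ with cost $B$ and weight $B+1$. This network is series-parallel.

If $I$ solves Partition, put offset $B$ on the free arcs indexed by $I$. Their weight is $B$. A path other than $\bar a$ uses one of these arcs or uses all the bypasses indexed by $I$. In both cases (1) holds.

Conversely, let $\alpha$ be feasible with $w(Z(\alpha))\le B$. Then $Z(\alpha)$ consists of free arcs, and their index set $I$ satisfies $\sum_{i\in I}b_i\le B$. The path that takes the bypass exactly at the indices in $I$ carries no offset. Thus (1) gives $\sum_{i\in I}b_i\ge B$. □

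Partition is NP-complete [11]. Dinur and Safra [7] proved that it is NP-hard to approximate minimum vertex cover within any constant factor below $10\sqrt5-21>1.36$. By Theorem 1, a $\rho$-approximation for the single-arc problem gives a $\rho$-approximation for vertex cover. We obtain the main result.

**Corollary 1.** *With unit weights, it is NP-hard to approximate the single-arc min-support path-raising problem within a factor of $1.36$, even on acyclic networks. With arbitrary costs and weights, its decision version is NP-hard on series-parallel networks. Both statements also hold for the single-commodity min-toll-booth problem with a prescribed flow.*

The hardness of vertex cover enters only as a black box. For the original factor 1.1377, Håstad's earlier bound of $7/6-\varepsilon$ [9] is already enough. Stronger bounds transfer without loss, including the factor $2-\varepsilon$ announced in the recent preprint [15], on which we do not rely.

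## 4 Opt-Inducing Tolls

The flow prescribed in Theorem 1 is not optimal when $H$ has an edge. Basu et al. [2] pointed out that the hardness results of [8] do not carry over to opt-inducing tolls. To cover that case, we use our network as the middle arc of Braess's network [4].

We need the following standard fact [3]. For affine latencies with non-negative coefficients, a feasible flow is optimal if and only if it is a Nash flow for the marginal latencies $\ell_a(x)+x\ell_a'(x)$.

**Theorem 3.** *Given $H$, one can construct in polynomial time a single-commodity instance with affine latencies and an optimal flow $f^*$ such that (a) and (b) of Theorem 1 hold for $f^*$-inducing tolls in place of feasible offsets.*

*Proof.* Take the network of Theorem 1, delete $\bar a$, and use the costs as constant latencies. Add a new origin $s'$, a new destination $t'$, and the following arcs:

- a bundle of $h$ parallel arcs from $s'$ to $s$, each with latency $hx$;
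- a bundle of $h$ parallel arcs from $t$ to $t'$, each with latency $hx$;
- the arcs $st'$ and $s't$, each with constant latency $2h$.

There are $2h$ *outer* paths, of the form $s',s,t'$ or $s',t,t'$. Every other $s',t'$-path is an *inner* path, consisting of one arc from each bundle and an $s,t$-path $P$ of the old network. Let the demand be $2h$, and let $f^*$ send one unit along each outer path. Under $f^*$ we have:

| | latency | marginal latency |
|---|---|---|
| outer path | $3h$ | $4h$ |
| inner path through $P$ | $2h+c(P)$ | $4h+c(P)$ |

The last column shows that $f^*$ is optimal.

(a) Use the offsets from Theorem 1(a) as tolls. Outer paths still cost $3h$, and inner paths cost at least $2h+h$. So these tolls induce $f^*$.

(b) Let $\tau$ induce $f^*$. If $|Z(\tau)|\ge h$, return $C=[h]$. Otherwise each bundle contains an untolled arc. The inner path through these two arcs and $P$ costs $2h+c(P)+\tau(P)$, while every used path costs at least $3h$. Hence $c(P)+\tau(P)\ge h$ for every $P$. The restriction of $\tau$ to the old network, with offset $0$ on $\bar a$, therefore satisfies (1), and Theorem 1(b) applies. □

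**Corollary 2.** *It is NP-hard to approximate the minimum number of tolled arcs among opt-inducing tolls within a factor of $1.36$, even for one commodity and affine latencies.*

## A Multi-Commodity Instances

Harks et al. [8] derive their multi-commodity bound from the hardness of directed multicut [5], assuming $\mathsf{NP}\not\subseteq\mathsf{ZPP}$. The charging argument of Theorem 1(b) gives a proof that avoids multicuts and assumes only $\mathsf P\ne\mathsf{NP}$.

Let $\Phi$ be a conjunction of $N\geq 1$ clauses. Each clause is a disjunction of terms, and each term is a conjunction of a non-empty set of unnegated variables. The *minimum monotone satisfying assignment problem* of depth three asks for a smallest set of true variables that satisfies $\Phi$. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}|\Phi|}$ [6].

**Theorem 4.** *A $\rho$-approximation for the multi-commodity min-support path-raising problem with unit weights gives a $2\rho$-approximation for this problem, using a network of size polynomial in $|\Phi|$.*

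*Proof.* We treat different occurrences of a term as different terms. All costs are $0$ unless stated otherwise, and each item below uses new nodes.

- For each variable $y$ and each $r\in[N]$, create an arc $e_{y,r}$.
- For each clause $K$, create a path $Q_K$ with one arc $e_T$ for each term $T$ of $K$. The ends of $Q_K$ form a commodity. Its designated path is an additional arc of cost $1$ between them.
- For each term $T$, create a commodity $(s_T,t_T)$. For $e=e_T$, and for every $e=e_{y,r}$ with $y\in T$, add arcs from $s_T$ to the tail of $e$ and from the head of $e$ to $t_T$. Designate the three-arc path through $e_T$.

No arc enters $s_T$ and no arc leaves $t_T$. So the only competing path for a clause $K$ is $Q_K$. The competing paths for a term $T$ are the three-arc paths through the arcs $e_{y,r}$ with $y\in T$. If $T$ is alone in its clause, there is also a path through that clause's arc of cost $1$.

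Let $Y$ satisfy $\Phi$, and choose one satisfied term in each clause. Put offset $1$ on the arcs of the chosen terms and on all $e_{y,r}$ with $y\in Y$. For a clause or a chosen term, the designated path now costs $1$ and no competing path costs less. For any other term, the designated path costs $0$. The offsets are thus feasible, and their support has size $N+N|Y|\le2N|Y|$.

Conversely, let $\alpha$ be feasible. Let $A_{y,r}$ consist of $e_{y,r}$ and the arcs adjacent to it. These sets are disjoint. Put $Y_r=\{y:A_{y,r}\cap Z(\alpha)\ne\emptyset\}$. For each clause $K$ we have $\alpha(Q_K)\ge1$, so some term $T$ of $K$ has $\alpha_{e_T}>0$. The designated path of $T$ then has positive cost. For every $y\in T$, the competing path through $e_{y,r}$ must therefore carry a positive offset, and this path lies in $A_{y,r}$. Hence $T\subseteq Y_r$. Every $Y_r$ thus satisfies $\Phi$, and the smallest has size at most $|Z(\alpha)|/N$. □

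The factor $2$ and the polynomial increase in size are absorbed by applying [6] with $\varepsilon/2$.

**Corollary 3.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the multi-commodity min-support path-raising problem with unit weights within $2^{\log^{1-\varepsilon}n}$, where $n$ is the number of nodes.*
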